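\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\Ex}{\mathbb E}

\title{Limits of Inference after Brownian SPRT-z: Exact Unconditional Intervals and Lower Bounds Conditional on Launch}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Teams mostly report effect sizes for experiments that they launch, but the intervals proposed for SPRT-z target coverage over all experiments. We study how far that guarantee can be strengthened in the Brownian model used to compute the intervals, which has known variance and a fixed Minimum Detectable Effect (MDE). Unconditionally, the intervals are exact. We prove that their six-region ordering is stochastically monotone on every fixed schedule, which Ho and Thomas left open.

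Conditional on launch, any method faces a severe limit. Measure the effect $\theta$ in multiples of the MDE. For the directional test, all the data of a launched experiment separate $\theta$ from $1-\theta$ no better than its largest single batch would without selection. The two-sided test obeys the same bound up to an explicit factor. With about 80 equal batches per fixed-horizon sample, a conditionally valid 97.5\% lower limit is positive in at most 15.7\% of launches at twice the MDE, against 99.1\% after a fixed-horizon test. Finally, we consider all one-sided designs whose expected sample sizes are within $\eta$ of Wald's bounds. As $\eta\to0$, the smallest effect beyond which launches can be confirmed is asymptotic to $2\log(1/\eta)/(\sqrt A+\sqrt{A-B})^2$, where $A$ and $B$ are Wald's boundaries.
\end{abstract}

\section{Introduction}

Experimentation platforms use one data set both to decide on a launch and to estimate its value. Launched experiments are selected for favourable results, so their estimates tend to be too large \citep{lee}. A standard remedy is to require coverage conditional on the selection \citep{fithian,andrews}.

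\citet{ho} deploy Wald's Sequential Probability Ratio Test \citep{wald} on batched $z$-statistics, under the name SPRT-z. They obtain a Median Unbiased Estimator (MUE) and confidence intervals by inverting Brownian tail probabilities under a six-region ordering. The inversion needs these probabilities to increase with the effect, and they leave a proof open. Their intervals also target only unconditional coverage. We ask whether the first gap can be closed and whether the second restriction can be removed.

The stagewise ordering of \citet{tsiatis} is known to be monotone when every continuation region is an interval \citep{kim,bather}. Ordering by the sample mean is an alternative that needs no such assumption \citep{emerson}. Two-sided SPRT-z has a futility region between two continuation intervals. Paths can jump across it between looks, so the usual comparison of paths with common noise fails.

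Conditional inference after group sequential tests is also well studied \citep[e.g.,][]{ohman}. Conditional Gaussian intervals can have infinite expected length, because of observations close to the selection threshold \citep{kivaranovic}. Recent work bounds the cost of conditional coverage when sampling continues after an interim selection \citep{price}. After a fixed-horizon test, however, conditioning costs little when the effect is large.

The SPRT behaves differently. Without overshoot, its stopping time has the same law under both design hypotheses once the decision is given \citep{stone,dorpinghaus}. This classical symmetry is our starting point. It does not cover batch monitoring or other stopping rules. Exact accounts of the excess over Wald's bound \citep[e.g.,][]{balsubramani} allow other rules, but that bound compares only the two design hypotheses. We need to compare all effects, including those at which launch is exponentially unlikely.

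We make three contributions, all in the Brownian model:
\begin{enumerate}
\item \textbf{Exact unconditional inference}: the six-region ordering is monotone for every symmetric design with finitely many fixed looks. It can fail when the two directions use different MDEs.
\item \textbf{A one-batch bound}: a finite-sample inequality limits every interval and estimator that is valid conditional on launch. For the directional test with small equal batches, it gives the correct order of the effects that can be confirmed.
\item \textbf{A limit for every efficient design}: for one-sided designs approaching Wald's sample size bounds, we find the smallest confirmable effect to first order, with a matching construction.
\end{enumerate}

Section~\ref{sec:model} defines the model. Sections~\ref{sec:uncond}--\ref{sec:all} present the results, and Section~\ref{sec:end} discusses their scope. Appendices~\ref{app:mono}--\ref{app:all} contain the formal statements and proofs.

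\section{The Brownian Reference and the Launch Event}
\label{sec:model}

Let $\theta$ be the effect in multiples of the MDE. In the notation of \citet{ho}, set $t=\psi^2$ and $X_t=\psi z$, so that time is proportional to sample size. Their Brownian reference is
\[
X_t=\theta t+W_t,
\]
where $W$ is standard Brownian motion. Write $P_\theta$ for its law. Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. The scores and boundaries are
\[
C_t^+=X_t-\tfrac t2,\qquad C_t^{(2)}=\log\cosh X_t-\tfrac t2,\qquad
A=\log\frac{1-\beta}{\alpha},\qquad B=\log\frac{\beta}{1-\alpha}.
\]
The directional test uses $C^+$ and the two-sided test uses $C^{(2)}$. Looks occur at fixed times $t_1<\dots<t_K$, with $t_0=0<t_1$ and largest batch $\Delta=\max_m(t_m-t_{m-1})$. The stopping time $T$ is the first look with score at least $A$ (efficacy) or at most $B$ (futility). A test with no crossing is truncated at $t_K$. The \emph{launch event} $E$ is an efficacy stop with $X_T>0$.

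An analysis may use the whole path up to $T$ and independent randomisation. Put $Y_t=X_t-t/2$, which has drift $\nu=\theta-\frac12$. For any finite stopping time $\sigma$, the likelihood ratios of the data up to $\sigma$ are
\begin{equation}
\label{eq:lr}
\frac{dP_\theta}{dP_0}=e^{\theta X_\sigma-\theta^2\sigma/2},\qquad
\frac{dP_\theta}{dP_{1-\theta}}=e^{2\nu Y_\sigma}.
\end{equation}
We call $1-\theta$ the \emph{mirror effect} of $\theta$. The mirror of the MDE is zero, and the mirror of any larger gain is a loss.

\section{Exact Unconditional Intervals under the Six-Region Ordering}
\label{sec:uncond}

The ordering for the two-sided test places outcomes with $X_T>0$ above those with $X_T<0$. From the top, positive outcomes are ranked as follows: efficacy stops from earliest to latest, then truncation, then futility stops from latest to earliest. Larger $X_T$ breaks ties. Changing the signs of two outcomes reverses their order, which defines the three negative regions.

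For an outcome $o$, let $p(\theta;o)$ be the probability under $P_\theta$ of an outcome ranked at least as high. Theorem~\ref{thm:mono} shows that $p(\theta;o)$ increases strictly and continuously from 0 to 1. At the observed outcome, the equation $p(\hat\theta_\gamma;o)=\gamma$ therefore has a unique solution, and
\begin{equation}
\label{eq:exact}
P_\theta(\hat\theta_\gamma>\theta)=\gamma\qquad\text{for all }\theta\text{ and all }\gamma\in(0,1).
\end{equation}
Thus $\hat\theta_{0.5}$ is exactly median unbiased, and $[\hat\theta_{0.025},\hat\theta_{0.975}]$ has exactly 95\% coverage. Computing $p$ by simulation still adds Monte Carlo error.

Symmetry matters here. If the negative direction uses any smaller MDE than the positive direction, monotonicity fails on some two-look schedule (Proposition~\ref{prop:asym}).

\section{Inference Conditional on Launch under Batch Monitoring}
\label{sec:batch}

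\subsection{The One-Batch Bound}

For either score, every schedule, every $\theta>\frac12$, and every event $F$ determined by the data, Theorem~\ref{thm:batch} gives
\begin{equation}
\label{eq:batch}
P_\theta(F\mid E)\le e^{(2\theta-1)\kappa}\,
\Phi\!\left(\Phi^{-1}\bigl(P_{1-\theta}(F\mid E)\bigr)+(2\theta-1)\sqrt\Delta\right).
\end{equation}
Here $\kappa=0$ for the directional score. For the two-sided score,
\[
\kappa=\log\frac{2}{1+\sqrt{1-e^{-2A}}},
\]
which is below $0.001$ at $(\alpha,\beta)=(0.05,0.20)$.

When $\kappa=0$, the right side is the power of the best test of $1-\theta$ against $\theta$ based on one unselected batch of length $\Delta$. The bound does not depend on the horizon or on the number of batches collected. By Equation~\ref{eq:lr}, only the overshoot at the final look separates the two conditional laws.

\subsection{Consequences for Intervals and Bias Correction}

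Suppose that a lower limit $\underline\theta$ is conditionally valid, meaning $P_\theta(\underline\theta>\theta\mid E)\le\gamma$ for every $\theta$. If $\theta\ge1$, then $F=\{\underline\theta>0\}$ has conditional probability at most $\gamma$ at the mirror effect. Equation~\ref{eq:batch} then limits how often any such method confirms that a launch helped.

Table~\ref{tab:main} evaluates this limit. The two-sided fixed-horizon test has length $7.85$. The two finer cadences in the main simulation of \citet{ho} divide that length into about 84 and 18 batches, so their Brownian spacings are about $0.094$ and $0.43$.

\begin{table}[ht]
\centering
\caption{Probability, given launch, that a conditionally valid 97.5\% lower limit is positive. Tests are two-sided with $(\alpha,\beta)=(0.05,0.20)$. The SPRT-z rows are upper bounds for every method, rounded up. The fixed-horizon row is attained by inverting the truncated normal distribution.}
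\label{tab:main}
\begin{tabular}{lrrrr}
\toprule
True effect ($\times$MDE) & 1 & 1.5 & 2 & 3\\
\midrule
SPRT-z, $\Delta\le0.10$ & 5.1\% & 9.3\% & 15.7\% & 35.5\%\\
SPRT-z, $\Delta\le0.45$ & 9.9\% & 26.9\% & 52.3\% & 92.3\%\\
Fixed horizon & 41.9\% & 84.6\% & 99.1\% & 100.0\%\\
\bottomrule
\end{tabular}
\end{table}

Point estimation has the same problem. Let $\hat\theta$ be median unbiased conditional on launch, and apply Equation~\ref{eq:batch} to $F=\{\hat\theta>1-\theta\}$. In the setting of the first row, $\hat\theta$ must be zero or negative in at least 37\% of launches at the MDE. At twice the MDE, it must report a loss of one MDE or more in at least 16\% of launches.

\subsection{The Smallest Effect That Can Be Confirmed}

Fix a level $\gamma$ and a power target $\pi$ with $0<\gamma<\pi<1$. A design \emph{resolves} $\theta_0\ge1$ if some event $F\subseteq E$, determined by its data, satisfies
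\[
P_\theta(F\mid E)\le\gamma\ \text{ for all }\theta\le0,\qquad
P_\theta(F\mid E)\ge\pi\ \text{ for all }\theta\ge\theta_0.
\]
Its \emph{resolution} is the infimum of these $\theta_0$, or infinity if there are none.

For directional SPRT-z with equal batches and a horizon bounded away from zero, the resolution has exact order $\Delta^{-1/2}$ as $\Delta\to0$ (Proposition~\ref{prop:order}). At a fixed horizon, it grows as the square root of the number of looks.

\section{Limits for Designs near Wald's Sample Size Bounds}
\label{sec:all}

We next ask whether another stopping rule can keep the sample savings and avoid this loss. Let $\tau$ be the exit time of $Y$ from $(B,A)$. Wald's continuous test launches when $Y_\tau=A$. It has errors exactly $(\alpha,\beta)$, and its expected lengths at $\theta=0$ and $\theta=1$ are the smallest possible:
\[
n_0=-2\{\alpha A+(1-\alpha)B\},\qquad n_1=2\{(1-\beta)A+\beta B\}.
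\]

A general design consists of a stopping time $T$, almost surely finite under every $P_\theta$, and a launch event $E$ determined at time $T$. It may be randomised and may use any monitoring schedule. Let $\mathcal D_\eta$ contain the designs with
\[
P_0(E)\le\alpha,\qquad P_1(E)\ge1-\beta,\qquad \Ex_0T\le n_0+\eta,\qquad \Ex_1T\le n_1+\eta.
\]
Let $\mathcal D_\eta^W$ be the subclass that keeps Wald's decision and only adds data afterwards, so that $T\ge\tau$ and $E=\{Y_\tau=A\}$. Write $\rho(\eta)$ and $\rho^W(\eta)$ for the infimum of the resolution over each class. Theorem~\ref{thm:all} shows that, as $\eta\to0$,
\begin{equation}
\label{eq:all}
\rho(\eta)\sim\frac{2\log(1/\eta)}{(\sqrt A+\sqrt{A-B})^2},\qquad
\rho^W(\eta)\sim\frac{2\log(1/\eta)}{A}.
\end{equation}
The constants do not depend on $\gamma$ or $\pi$. At $(\alpha,\beta)=(0.05,0.20)$, they are $0.143$ and $0.721$.

The second constant is attained by a simple rule: collect a short confirmation sample after unusually early launches. Such launches are exponentially rare at both design hypotheses, so the rule costs little there.

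The first constant is attained by a rule that also launches after extremely early \emph{futility} crossings. For very harmful treatments, these recognisable mistakes outnumber ordinary false launches. An ordinary launch then becomes conditional evidence of benefit. This rule is unsuitable for deployment, but it shows that the lower bound over all designs cannot be raised.

\section{Conclusion}
\label{sec:end}

The six-region intervals have their intended unconditional coverage in the Brownian model. Requiring coverage among launches is expensive under fine monitoring, whatever method is used. Changing the one-sided stopping rule can help, but as its expected sample sizes approach Wald's bounds, every fixed effect at or above the MDE becomes conditionally indistinguishable from its mirror.

These results assume known variance and a fixed target. They are not finite-sample statements about the deployed statistic with estimated baseline and variances. The lower bounds require validity at harmful effects as well as beneficial ones, and they do not apply to analyses that average over a prior. Equation~\ref{eq:batch} also covers only data available at the stopping look. Units whose observation windows close later provide new information, and they are a natural source for the confirmation sample of Section~\ref{sec:all}.

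\appendix

\section{Monotonicity of the Six-Region Ordering}
\label{app:mono}

Consider any fixed thresholds $0\le L_m<U_m$. At look $m$, the test stops for efficacy if $|X_{t_m}|\ge U_m$ and for futility if $|X_{t_m}|\le L_m$. Two-sided SPRT-z has this form, with $L_m=0$ at looks where futility is impossible. We ignore the null event that some $X_{t_m}$ equals zero.

\begin{theorem}[Exact unconditional inference]
\label{thm:mono}
For every such design and every outcome $o$, the function $p(\cdot\,;o)$ is a continuous, strictly increasing bijection from $\mathbb R$ onto $(0,1)$. Equation~\ref{eq:exact} holds.
\end{theorem}

\begin{proof}
Continuity holds because $p$ is the Gaussian probability of a fixed subset of $\mathbb R^K$. Reflection gives $p(\theta;o)=1-p(-\theta;-o)$, where $-o$ is the outcome with the opposite sign. We may therefore assume that $o$ occurs at look $j$ with value $x>0$. Write $p(\theta)=p(\theta;o)$.

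Put $S_m=|X_{t_m}|$, $c_m=U_m$ for $m<j$, and $c_j=x$. Define
\[
V=\bigcup_{m\le j}\{S_i>L_i\text{ for all }i<m,\ S_m\ge c_m\}.
\]
On $V$, the test either stops for efficacy before look $j$ or reaches that look with $S_j\ge x$. For $o$ in any of the three positive regions, the tail event is $V\cap\{X_T>0\}$. Since $V$ is unchanged by reflection,
\begin{equation}
\label{eq:fold}
p(\theta)+p(-\theta)=P_\theta(V).
\end{equation}

\textbf{Negative effects.} Equation~\ref{eq:lr} gives
\[
p(\theta)=\Ex_0\bigl[e^{\theta X_T-\theta^2T/2};\,V,\ X_T>0\bigr].
\]
The event has positive probability, and the integrand increases strictly on $\theta\le0$. Hence so does $p$. Dominated convergence gives $p(-\infty)=0$.

\textbf{Positive effects.} We use the Markov property of the absolute value of drifting Brownian motion \citep{rogers}. Averaging Equation~\ref{eq:lr} over reflection shows that $(S_1,\dots,S_m)$ has likelihood ratio $e^{-\theta^2t_m/2}\cosh(\theta S_m)$ against $P_0$. Thus $S$ is a Markov chain under $P_\theta$. Over a batch of length $s$, its transition density from $y$ is proportional to
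\[
e^{-r^2/(2s)}\cosh(yr/s)\cosh(\theta r),\qquad r>0.
\]
For $b\ge a\ge0$, the ratio $\cosh(br)/\cosh(ar)$ is nondecreasing in $r>0$. The transition law is therefore stochastically increasing in both $y\ge0$ and $\theta\ge0$. Generating the steps from common quantiles makes every $S_m$ nondecreasing in $\theta\ge0$.

The event $V$ is increasing in each $S_m$, so $P_\theta(V)$ is nondecreasing on $\theta\ge0$. It tends to one because every $S_m$ tends to infinity in probability. By Equation~\ref{eq:fold} and the first step, $p(\theta)=P_\theta(V)-p(-\theta)$ increases strictly to one on $\theta\ge0$.

\textbf{Coverage.} The outcomes form finitely many intervals placed end to end, and their law has no atoms. At the random outcome $O$, the variable $p(\theta;O)$ is thus uniform under $P_\theta$. Finally, $\hat\theta_\gamma>\theta$ exactly when $p(\theta;O)<\gamma$.
\end{proof}

\begin{proposition}[Unequal MDEs]
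\label{prop:asym}
Let $0<a<1$ and use the score $\log\{\frac12e^{X_t-t/2}+\frac12e^{-aX_t-a^2t/2}\}$. For some two-look schedule and some outcome, the six-region tail probability is not nondecreasing in $\theta$.
\end{proposition}

\begin{proof}
Take the outcome $X_{t_2}=1$ at look 2, which is a futility stop for large $t_2$. Its tail event is positive efficacy at look 1, or continuation followed by $X_{t_2}\ge1$. For $\theta>0$, the tail probability converges as $t_2\to\infty$ to the probability $\bar p(\theta)$ of positive efficacy or continuation at look 1.

The score is convex in $X_t$. As $t_1\to\infty$, the first futility interval has endpoints $-at_1/2+O(1)$ and $t_1/2+O(1)$. The continuation interval below it has width tending to $(A-B)/a$. For $0<\theta<(1-a)/4$, this lower interval is closer to the mean $\theta t_1$ than the upper endpoint is. Hence
\[
\log\bar p(\theta)=-\tfrac12(\theta+a/2)^2t_1+o(t_1).
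\]
Fix $\theta_1<\theta_2$ in this range. Taking $t_1$ and then $t_2$ large gives $p(\theta_1)>p(\theta_2)$.
\end{proof}

\section{Proofs for Batch Monitoring}
\label{app:batch}

\subsection{A Comparison Inequality for Overshoots}

Fix $h>0$. Let $\phi$ be the standard normal density, put $\phi_\pm(r)=\phi(r\mp h)$, and define
\[
G(x)=\Phi(\Phi^{-1}(x)+2h).
\]
This is the Neyman--Pearson power curve for $\phi_-$ against $\phi_+$. It is increasing and concave, with $G(0)=0$. Comparing experiments through such curves follows \citet{blackwell}; see also \citet{dong}.

\begin{lemma}
\label{lem:compare}
Let $w\ge0$ be nonincreasing on $(0,\infty)$. Let $Q_\pm$ be probability laws on $(0,\infty)$ with densities proportional to $w\phi_\pm$. Every test with level $\gamma$ under $Q_-$ has power at most $G(\gamma)$ under $Q_+$.
\end{lemma}

\begin{proof}
\textbf{Reduction to one parameter.} The laws are equivalent and their likelihood ratio increases in $r$. It suffices to consider the test $\{r>q\}$ with level $\gamma\in(0,1)$. Rescale $w$ so that
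\[
\int_q^\infty w\phi_-=\int_q^\infty\phi_-=:x,
\qquad\text{and put}\qquad D=\int_0^\infty w\phi_-=x/\gamma.
\]
The $\phi_-$-average of $w$ on $(q,\infty)$ is now one, so $w\ge1$ on $(0,q)$. Since $w$ is nonincreasing and $\phi_+/\phi_-$ is increasing, Chebyshev's association inequality gives
\[
\int_q^\infty w\phi_+\le\int_q^\infty\phi_+=G(x).
\]
Let $v=\Phi(h)-\Phi(-h)$. Since $\phi_+\ge\phi_-$ on $(0,q)$,
\[
\int_0^qw\phi_+\ge\int_0^q\phi_++\int_0^q(w-1)\phi_-=D+v-G(x).
\]
These two bounds show that the power is at most $G(\gamma D)/(D+v)$.

\textbf{The case $D\ge1$.} Concavity gives $G(\gamma D)\le DG(\gamma)$, which proves the claim.

\textbf{The case $D<1$.} The total variation distance between $\phi_-$ and $\phi_+$ is $v$, so $G(D)\le D+v$. It remains to prove $G(\gamma D)\le G(\gamma)G(D)$.

Let $f(u)=\log G(e^u)$ for $u\le0$, and let $m=\phi/\Phi$. With $z=\Phi^{-1}(e^u)$ and $N$ standard normal,
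\[
f'(u)=\frac{m(z+2h)}{m(z)},\qquad(\log m)''(z)=-\operatorname{Var}(N\mid N\le z)<0.
\]
Thus $f'$ decreases. A concave function on $(-\infty,0]$ with $f(0)=0$ is subadditive, which is the required inequality.
\end{proof}

\subsection{Application to the Stopped Experiment}

\begin{theorem}[One-batch bound]
\label{thm:batch}
Equation~\ref{eq:batch} holds for both tests of Section~\ref{sec:model}, every fixed schedule with batches at most $\Delta$, every $\theta>\frac12$, and every event $F$ determined by the stopped path and independent randomisation.
\end{theorem}

\begin{proof}
A running test launches at a look $t$ exactly when $Y_t\ge g(t)$. For the directional score, $g(t)=A$. For the two-sided score,
\[
g(t)=A+\log\bigl(1+\sqrt{1-e^{-2A-t}}\bigr).
\]
In both cases $g$ is positive and nondecreasing, with $g(\infty)-g(0)=\kappa$. On $E$, let $R=Y_T-g(T)$.

Under $P_{1-\theta}$, the drift of $Y$ is $-\nu$. Condition on the data up to $t_{m-1}$, with the test still running. Then $a=g(t_m)-Y_{t_{m-1}}$ is positive. With $s=t_m-t_{m-1}$, the density of launching at look $m$ with overshoot $r>0$ is
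\[
s^{-1/2}\phi\bigl((r+a+\nu s)/\sqrt s\bigr).
\]
Its ratio to $\phi((r+\nu\Delta)/\sqrt\Delta)$ has logarithmic derivative $r/\Delta-(r+a)/s<0$. The ratio remains nonincreasing after averaging over the past and summing over $m$. Under $Q_-=P_{1-\theta}(\cdot\mid E)$, the variable $R/\sqrt\Delta$ therefore has density proportional to $w\phi_-$, with $w$ nonincreasing and $h=\nu\sqrt\Delta$.

Define a probability law on the full data by $dQ_+\propto e^{2\nu R}dQ_-$. Under $Q_+$, the density of $R/\sqrt\Delta$ is proportional to $w\phi_+$, and $R$ is sufficient for the pair $Q_\pm$. Lemma~\ref{lem:compare} gives $Q_+(F)\le G(Q_-(F))$. Finally, Equation~\ref{eq:lr} gives
\[
\frac{dP_\theta(\cdot\mid E)}{dQ_+}=\frac{e^{2\nu g(T)}}{\Ex_{Q_+}e^{2\nu g(T)}}\le e^{2\nu\kappa}.\qedhere
\]
\end{proof}

The remaining proofs use two standard facts. For $x>0$, we have $P(\sup_{s\le t}W_s\ge x)\le e^{-x^2/(2t)}$. Brownian motion with drift $\nu>0$ ever reaches $-x$ with probability $e^{-2\nu x}$.

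\begin{proposition}[Order of the resolution]
\label{prop:order}
Fix $H>0$ and consider the directional test with $t_m=m\Delta$ and $t_K\ge H$. For all small $\Delta$, its resolution lies between
\[
\frac{\Phi^{-1}(\pi)-\Phi^{-1}(\gamma)}{2\sqrt\Delta}
\qquad\text{and}\qquad\frac12+\frac{h_0}{\sqrt\Delta},
\]
where $h_0$ depends only on $\gamma$ and $\pi$.
\end{proposition}

\begin{proof}
The lower bound follows from Theorem~\ref{thm:batch}. For the upper bound, $Y_{m\Delta}/\sqrt\Delta$ is a random walk with $N(h,1)$ steps, where $h=\nu\sqrt\Delta$. At launch, let $\xi$ be its last step, $r$ its overshoot, and $a=\xi-r>0$ its previous distance to the boundary. Take $F=E\cap\{\xi r>c\}$ with $c=2\log(1/\gamma)$.

\textbf{Level.} Let $\theta\le0$, so $h<0$. Given the past and a launch at the current look, $y=\xi^2-a^2$ has density proportional to $\xi^{-1}e^{h\xi}e^{-y/2}$. The first two factors decrease in $y$, so $y$ is stochastically smaller than an exponential variable with mean 2. Since $\xi r\le y$, we obtain $P_\theta(F\mid E)\le\gamma$.

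\textbf{Power.} Let $h>0$. On $E\setminus F$, either $\xi\le h/2$ or $r\le2c/h$. The first case requires $a\le h/2$. From such a position, it has probability at most $\Phi(-h/2)$, while launch has probability at least $\Phi(h/2)$. Summing over looks bounds the first case by $\Phi(-h/2)/\Phi(h/2)$.

In the second case, the unstopped walk visits a fixed positive interval of length $2c/h$. For $x>0$, the function $t\mapsto t^{-1/2}\phi((x-ht)/\sqrt t)$ is unimodal, has integral $1/h$, and is below one for $t\ge1$. Its sum over the positive integers is at most $1+1/h$. Hence
\[
P_\theta(E\setminus F)\le\frac{\Phi(-h/2)}{\Phi(h/2)}+\frac{2c}{h}\Bigl(1+\frac1h\Bigr).
\]
Choose $h_0$ so that this is at most $(1-\pi)/2$ for $h\ge h_0$. For small $\Delta$ and all $h\ge h_0$, we also have $P_\theta(E)\ge P_\theta(Y_{t_K}\ge A)-e^{2\nu B}\ge\frac12$. Thus $P_\theta(F\mid E)\ge\pi$.
\end{proof}

\section{Proofs for Designs near Wald's Bounds}
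\label{app:all}

Throughout this appendix, $\alpha,\beta,\gamma,\pi$ are fixed. Put
\[
\ell=\log(1/\eta),\qquad b=-B,\qquad s_*=(\sqrt{A+b}-\sqrt A)^2,\qquad
\Lambda=\tfrac12(\sqrt{A+b}+\sqrt A)^2.
\]
Direct calculation gives $0<s_*<b$ and
\begin{equation}
\label{eq:algebra}
\frac{(b-s_*)^2}{2s_*}=2A,\qquad\Lambda=\frac{b^2}{2s_*}=2A+b-\frac{s_*}2.
\end{equation}

\subsection{Stability of Wald's Bound}

Let $Y^\circ=A$ on $E$ and $Y^\circ=B$ otherwise. Keeping the remainder in Wald's argument shows that an efficient design rarely stops far from $Y^\circ$.

\begin{lemma}
\label{lem:stable}
For every design in $\mathcal D_\eta$ and every $0<\delta<e^B/4$, there are a stopping time $\sigma\le T$ and an event $\Omega$, determined at time $\sigma$, such that
\begin{enumerate}
\item[(i)] $B-O(\delta)\le Y_\sigma\le A+O(\delta)$;
\item[(ii)] on $\Omega$, we have $\sigma=T$ and $|Y_T-Y^\circ|=O(\delta)$;
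\item[(iii)] $P_0(\Omega^c)=O(\eta/\delta^2)$.
\end{enumerate}
The implied constants depend only on $\alpha$ and $\beta$.
\end{lemma}

\begin{proof}
Equation~\ref{eq:lr} and the error constraints give
\[
\Ex_0e^{Y_T-Y^\circ}=e^{-A}P_1(E)+e^{-B}P_1(E^c)\le1,\qquad\Ex_0Y^\circ\le-n_0/2.
\]
Wald's identity gives $\Ex_0Y_T=-\Ex_0T/2$. Therefore
\[
\Ex_0\bigl[e^{Y_T-Y^\circ}-1-(Y_T-Y^\circ)\bigr]\le\eta/2.
\]
Let $M_t=e^{Y_t}$ and $d=|M_T-e^{Y^\circ}|$. The integrand is at least a positive constant times $\min(d^2,d)$. Hence $\Ex_0[d;d\ge\delta]=O(\eta/\delta)$ and $P_0(d\ge\delta)=O(\eta/\delta^2)$.

Let $\sigma$ be the smaller of $T$ and the exit time of $M$ from $(e^B-2\delta,e^A+2\delta)$. Put $\Omega=\{\sigma=T,\ d<\delta\}$. Properties (i) and (ii) follow.

Under $P_0$, the martingale $M_{t\wedge T}$ is uniformly integrable, because $\Ex_0M_T=P_1(T<\infty)=1$. Its distance from $[e^B-\delta,e^A+\delta]$ is thus a uniformly integrable submartingale, with terminal value at most $d\,\mathbf 1\{d\ge\delta\}$. This distance reaches $\delta$ on $\{\sigma<T\}$. Doob's inequality gives $P_0(\sigma<T)=O(\eta/\delta^2)$, which proves (iii).
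\end{proof}

\subsection{Lower Bounds and Matching Designs}

\begin{theorem}[Best resolution]
\label{thm:all}
Fix $\varepsilon\in(0,1)$. As $\eta\to0$, the total variation distance between $P_\theta(\cdot\mid E)$ and $P_{1-\theta}(\cdot\mid E)$, as laws of the stopped data, tends to zero uniformly over
\begin{enumerate}
\item[(a)] designs in $\mathcal D_\eta$ and effects $1\le\theta\le(1-\varepsilon)\ell/\Lambda$;
\item[(b)] designs in $\mathcal D_\eta^W$ and effects $1\le\theta\le(1-\varepsilon)2\ell/A$.
\end{enumerate}
Moreover, $\rho(\eta)\sim\ell/\Lambda$ and $\rho^W(\eta)\sim2\ell/A$, as stated in Equation~\ref{eq:all}.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:stable} with $\delta=\ell^{-2}$, so that $P_0(\Omega^c)=O(\ell^4e^{-\ell})$. The range of effects in (a) is contained in that of (b). We first prove, uniformly over $\mathcal D_\eta$, that
\begin{align}
P_\theta(\Omega^c)&\to0&&\text{for $\theta$ in the range of (b)},\label{eq:plus}\\
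e^{2\nu A}P_{1-\theta}(\Omega^c)&\to0&&\text{for $\theta$ in the range of (a)}.\label{eq:minus}
\end{align}

\textbf{Change of measure.} Let $\vartheta$ be either $\theta$ or $1-\theta$, and put $u=|\vartheta|$. The likelihood ratio of $P_\vartheta$ against $P_0$ is $e^{uZ_t}$, where $Z_t=\pm X_t-ut/2$. The sign is positive for $\theta$ and negative for $1-\theta$. Under $P_\vartheta$, the process $Z$ is Brownian motion with drift $u/2$. Property (i) gives
\[
Z_\sigma\le y-\tfrac12(u-1)^+\sigma,
\]
with $y=A+O(\delta)$ for $\vartheta=\theta$ and $y=b+O(\delta)$ for $\vartheta=1-\theta$.

If $\theta\le\sqrt\ell$, both likelihood ratios and $e^{2\nu A}$ are at most $e^{O(\sqrt\ell)}$. Equations~\ref{eq:plus} and~\ref{eq:minus} follow for these effects.

Now let $\theta>\sqrt\ell$, so that $u\to\infty$. Let $y_0\in\{A,b\}$ be the limit of $y$, and fix $k\in(y_0/2,y_0)$. The event $Z_\sigma>k$ requires $\sigma\le t_*:=2(y-k)/(u-1)$. By that time, the driftless part of $Z$ must have reached $k-ut_*/2=2k-y_0+o(1)$. Splitting $\Omega^c$ according to whether $Z_\sigma\le k$ gives
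\begin{equation}
\label{eq:split}
P_\vartheta(\Omega^c)\le e^{ku}P_0(\Omega^c)+e^{-u\{J(k)+o(1)\}},\qquad
J(k)=\frac{(2k-y_0)^2}{4(y_0-k)}.
\end{equation}
For $\vartheta=\theta$, choose $k$ slightly above $A/2$, so that $2k(1-\varepsilon)<A$. Both terms vanish, which proves Equation~\ref{eq:plus}.

For $\vartheta=1-\theta$, the function $J$ is increasing, and Equation~\ref{eq:algebra} gives $J(b-s_*/2)=2A$. Choose $k$ slightly above $b-s_*/2$, so that
\[
J(k)>2A,\qquad(2A+k)(1-\varepsilon)<\Lambda.
\]
Here $2\nu=2u+1$. Both terms of Equation~\ref{eq:split} therefore vanish even after multiplication by $e^{2\nu A}$. This proves Equation~\ref{eq:minus}.

\textbf{Conditional laws.} On $E\cap\Omega$, we have $2\nu Y_T=2\nu A+o(1)$, since $\nu\delta=O(1/\ell)$. Equations~\ref{eq:lr} and~\ref{eq:plus} give, uniformly over events $F\subseteq E$,
\begin{equation}
\label{eq:match}
e^{2\nu A}P_{1-\theta}(F\cap\Omega)=P_\theta(F)+o(1).
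\end{equation}
In case (a), Equation~\ref{eq:minus} shows that $e^{2\nu A}P_{1-\theta}(E\setminus\Omega)\to0$. In case (b), we have $e^{2\nu A}P_{1-\theta}(E)=P_\theta(E)$ exactly, and Equation~\ref{eq:match} with $F=E$ gives the same limit. In both cases,
\[
e^{2\nu A}P_{1-\theta}(F)=P_\theta(F)+o(1)\qquad\text{uniformly over }F\subseteq E.
\]
For small $\eta$, the process $Y$ reaches $B/2$ on $E^c\cap\Omega$. Since $\nu\ge\frac12$, this gives $P_\theta(E)\ge1-e^{B/2}-o(1)$. Dividing the last display by its value at $F=E$ proves the total variation claims. Because $\gamma<\pi$ and $1-\theta\le0$, no effect in these ranges is resolved for small $\eta$. Letting $\varepsilon\downarrow0$ gives the lower bounds on $\rho$ and $\rho^W$.

\textbf{A matching design in $\mathcal D_\eta^W$.} Let $r=A^2/(2\ell)$. Run Wald's test, and observe for a further time $r$ if it launches by time $r$. At $\theta=0$ and $\theta=1$, the added expected length is at most
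\[
r\exp\{-(A-r/2)^2/(2r)\}\le re^{A/2}\eta\le\eta
\]
for small $\eta$. Take
\[
F=E\cap\{\tau\le r,\ X_{\tau+r}-X_\tau>\sqrt r\,\Phi^{-1}(1-\gamma)\}.
\]
The strong Markov property gives $P_\theta(F\mid E)\le\gamma$ for $\theta\le0$. Uniformly over $\nu\ge(1+\varepsilon)A/r$, the test launches by time $r$ with probability at least $P_\theta(Y_r\ge A)-e^{2\nu B}\to1$. Since $\theta\sqrt r\to\infty$, also $P_\theta(F)\to1$. The resolution is thus at most $\frac12+(1+\varepsilon)2\ell/A$.

\textbf{A matching design in $\mathcal D_\eta$.} Fix $s\in(s_*,b)$, so that $(b-s)^2/(2s)<2A$. Put
\[
\lambda=(1+\varepsilon)\frac{2s\ell}{b^2},\qquad r_-=\frac s\lambda,\qquad r_+=\frac{A}{(1+\varepsilon)\lambda}.
\]
Run Wald's continuous test with inputs $(\alpha-\eta/\ell,\beta)$. Its boundaries $A',B'$ converge to $A,B$, and its expected lengths are $n_i+O(\eta/\ell)$. Let $E_+$ be exit at $A'$. Launch on $E_+$, and also on exit at $B'$ by time $r_-$.

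Under $P_0$, the added launches have probability at most
\[
\exp\{-(|B'|-r_-/2)^2/(2r_-)\}=e^{-(1+\varepsilon+o(1))\ell}\le\eta/\ell.
\]
They cannot reduce power, so the design belongs to $\mathcal D_\eta$ for small $\eta$. Take $F=E_+\cap\{T\le r_+\}$. Each effect at or below zero can be written as $\frac12-\mu$ with $\mu\ge\frac12$.

If $\mu\ge\lambda$, then $F$ has probability at most $e^{-2\lambda A'}$. On $\{Y_{r_-}\le B'\}$, the design has stopped by time $r_-$ and launched at one boundary or the other. Hence
\[
P_{1/2-\mu}(E)\ge\Phi\bigl(-(|B'|-s)\sqrt{\lambda/s}\bigr)
=\exp\Bigl\{-\lambda\Bigl(\frac{(b-s)^2}{2s}+o(1)\Bigr)\Bigr\}.
\]
Thus $P_{1/2-\mu}(F\mid E)\to0$ uniformly over $\mu\ge\lambda$.

If $\frac12\le\mu\le\lambda$, we use the fact that the mirror likelihood ratio is constant on $E_+$:
\[
P_{1/2-\mu}(F\mid E)\le P_{1/2-\mu}(F\mid E_+)=P_{1/2+\mu}(F\mid E_+)
\le\frac{P(\sup_{t\le r_+}W_t\ge A'-\lambda r_+)}{1-e^{B'}}.
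\]
The right side tends to zero, because $r_+\to0$ and $A'-\lambda r_+$ has a positive limit.

Finally, $P_\theta(F)\ge P_\theta(Y_{r_+}\ge A')-e^{2\nu B'}\to1$ uniformly over $\nu\ge(1+2\varepsilon)\lambda$. The resolution is therefore at most $\frac12+(1+2\varepsilon)\lambda$. Letting $\varepsilon\downarrow0$ and $s\downarrow s_*$ proves both upper bounds, since $2s_*/b^2=1/\Lambda$.
\end{proof}

\end{document}
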